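# Optimal Regularity of the Final State for Parabolic Equations with Measurable Coefficients, with Applications to Final Boundary Observation

Claude

*Autonomous unpublished manuscript*

We find the best regularity, at fixed times, of solutions to $y'+A(t)y=f$ in a Hilbert triple $V\subset H\subset V^*$, when $A(t)$ is only measurable, with coercivity constant $\omega$ and bound $M>\omega$. Put $\kappa=\omega/M$, or $\kappa=2\sqrt{\omega M}/(\omega+M)$ for symmetric operators, and $\theta_*=2\kappa/(1+\kappa)$. For $f$ bounded in $V^*$ and positive times, the state lies in $(H,V)_{\theta_*,\infty}$ and is locally Hölder continuous in $H$ with exponent $\theta_*/2$. No larger exponent holds in all dimensions, even for real scalar equations in divergence form. For $V=H^1(\Omega)$, with $\Omega$ bounded and Lipschitz, the final boundary values are defined when $\kappa>1/3$. This threshold is exact if nonlocal operators are allowed. An optimality system for phase-constrained control problems follows.

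## 1. Introduction

In this paper we determine how regular the state of a parabolic system is at each instant, when its operators are merely bounded, coercive and measurable in time. The question comes from optimal control. Azé and Bolintinéanu [3] obtain optimality conditions for such systems by assuming that the trajectories are continuous in a space $E_1$ of final states. For a cost depending on final boundary values, the elements of $E_1$ must have a trace. They verify this for time independent symmetric operators, using eigenfunction expansions. In their general setting the theorem of Lions [8] gives only $E_1=H$.

We show that the best exponent of regularity between $H$ and $V$ is
$$\theta_*=\frac{2\omega}{\omega+M}\quad\text{in general},\qquad \theta_*=\frac{4\sqrt{\omega M}}{(\sqrt\omega+\sqrt M)^2}\quad\text{for symmetric operators}.$$
The estimate (Theorem 4.1) follows from an exact identity for a Moreau envelope of the state, with a parameter that moves in time. The exponent cannot be improved for abstract operators on the usual Sobolev spaces (Theorem 4.4). It is also the best one valid for real scalar equations in all dimensions, and for one-dimensional systems of all sizes (Theorem 4.6). Final boundary observation is therefore possible when $M/\omega<3$, or $M/\omega<17+12\sqrt2$ in the symmetric case (Theorem 5.1). We prove these two bounds sharp only in the class that includes nonlocal operators. We do not find the best exponent for a fixed dimension and a fixed number of equations.

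A small gain over the theorem of Lions was known. Disser, ter Elst and Rehberg [5] obtain Hölder continuity in $H$ by extrapolation of maximal regularity. Auscher, Bortz, Egert and Saari [2] prove local Hölder continuity in time for parabolic systems. Neither gives the best exponent. Examples with complex nonsymmetric coefficients, due to Mooney [10] and to Bechtel, Mooney and Veraar [4], show that the gain cannot be uniform in $M/\omega$. Recent work on related estimates can be found in [6], [12]. Our result is a parabolic counterpart of the sharp Hölder exponent of Piccinini and Spagnolo [13] for planar elliptic equations. Comparison with a model operator in a weighted norm is a classical device (see Koshelev [7]), and power weights in time are used in [1], [14]. The successive oscillations of Section 4.3 follow an idea of Nash [11].

## 2. The parabolic problem

### 2.1. The abstract framework

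Let $V\subset H\subset V^*$ be real separable Hilbert spaces, with continuous and dense embeddings. Their norms are $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_*$. We write $(\cdot,\cdot)$ for the scalar product of $V$, and $\langle\cdot,\cdot\rangle$ for that of $H$ and for duality.

The duality map $\Lambda:V\to V^*$ defines a positive self-adjoint operator in $H$. Put $H_\theta=D(\Lambda^{\theta/2})$ and $|v|_\theta=|\Lambda^{\theta/2}v|$, so that $H_1=V$. For $\sigma>0$ let
$$K(\sigma,v)=\min_{h\in V}\big(|v-h|^2+\sigma\|h\|^2\big)=\langle\sigma\Lambda(1+\sigma\Lambda)^{-1}v,v\rangle\le|v|^2 .$$
For $0<\theta<1$, the space $(H,V)_{\theta,\infty}$ is normed by $[v]_\theta^2=\sup_\sigma\sigma^{-\theta}K(\sigma,v)$. By the spectral theorem, $|v|_\theta^2$ is a constant multiple of $\int_0^\infty\sigma^{-\theta-1}K(\sigma,v)\,d\sigma$. Hence
$$|v|_{\theta'}\le C|v|^{1-\theta'/\theta}[v]_\theta^{\theta'/\theta},\qquad 0<\theta'<\theta. \tag{2.1}$$

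Fix $0<\omega<M$. The class $\mathcal A$ consists of the weakly measurable families $A(t)\in\mathcal L(V,V^*)$ such that
$$\langle A(t)v,v\rangle\ge\omega\|v\|^2,\qquad \|A(t)v\|_*\le M\|v\|. \tag{2.2}$$
The class $\mathcal S$ consists of the symmetric ones. We consider
$$y'(t)+A(t)y(t)=f(t)\ \text{ a.e. in }]0,T[,\qquad y(0)=y_0. \tag{2.3}$$
For $y_0\in H$ and $f\in L^2(0,T;V^*)$ there is a unique solution in
$$W(0,T)=\{y\in L^2(0,T;V):y'\in L^2(0,T;V^*)\}\subset C([0,T];H)$$
(see [8, Chapter 3]). For $h\in V$ and $t_0<t_1$ it satisfies
$$|y(t_1)-h|^2+\omega\int_{t_0}^{t_1}\|y-h\|^2\,dt\le|y(t_0)-h|^2+\frac1\omega\int_{t_0}^{t_1}\|f-Ah\|_*^2\,dt. \tag{2.4}$$
If (2.2) holds only for $A(t)+\alpha$, the substitution $y\mapsto e^{-\alpha t}y$ brings us back to this setting.

### 2.2. The ellipticity condition

Throughout, $\mathcal C$ is one of the two classes, and
$$\kappa=\frac\omega M\ \text{ if }\mathcal C=\mathcal A,\qquad \kappa=\frac{2\sqrt{\omega M}}{\omega+M}\ \text{ if }\mathcal C=\mathcal S,\qquad k=\sqrt{1-\kappa^2},\qquad\theta_*=\frac{2\kappa}{1+\kappa}.$$
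A change of the unit of time multiplies $A$ by a constant. In all proofs we may therefore assume
$$(\omega,M)=(\kappa^2,\kappa)\ \text{ if }\mathcal C=\mathcal A,\qquad(\omega,M)=(1-k,1+k)\ \text{ if }\mathcal C=\mathcal S .$$
Then, in both cases,
$$\|v-\Lambda^{-1}A(t)v\|\le k\|v\|. \tag{2.5}$$
For $\mathcal A$ this follows by expanding the square, and for $\mathcal S$ from the spectral theorem. We put $\beta=(\omega+M)/2$.

### 2.3. An example of a system with boundary control

We say that an operator $a$ on a Hilbert space is *admissible* if $(av,v)\ge\omega|v|^2$ and $|av|\le M|v|$ for all $v$, and if moreover $a$ is symmetric when $\mathcal C=\mathcal S$.

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain with boundary $\Gamma$. Let $a(t,x)$ be a measurable field of admissible operators on $\mathbb R^{N\times n}$, and consider
$$\partial_ty=\operatorname{div}(a\nabla y)\ \text{ in }]0,T[\times\Omega,\qquad (a\nabla y)\,\mathbf n=u\ \text{ on }]0,T[\times\Gamma. \tag{2.6}$$
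Take $H=L^2(\Omega;\mathbb R^N)$, $V=H^1(\Omega;\mathbb R^N)$ and $\langle A(t)v,h\rangle=\int_\Omega a\nabla v\cdot\nabla h$. Then $A(t)+\beta$ belongs to $\mathcal C$. The control enters through $B\in\mathcal L(L^2(\Gamma;\mathbb R^N),V^*)$, given by $\langle Bu,h\rangle=\int_\Gamma u\cdot h$.

Here $H_\theta=H^\theta(\Omega;\mathbb R^N)$ for $0<\theta<1$, and the trace is continuous from $H_\theta$ to $L^2(\Gamma;\mathbb R^N)$ if $\theta>1/2$ (see [9]).

## 3. Weighted estimates

For $0<\theta<1$ put
$$b=\frac2{2-\theta},\qquad\kappa_\theta=b-1=\frac\theta{2-\theta},\qquad k_\theta^2=1-\kappa_\theta^2=2b-b^2 .$$
Thus $k_{\theta_*}=k$, and $k_\theta>k$ exactly when $\theta<\theta_*$.

**Lemma 3.1.** *Let $y\in W(0,t_1)$ satisfy $y'+\Lambda y=\Lambda F+r$, with $F\in L^2(0,t_1;V)$ and $r\in L^2(0,t_1;H)$. Given $\sigma>0$, put*
$$s=t_1+\sigma-t,\qquad P=bs\Lambda(1+bs\Lambda)^{-1},\qquad \Phi(t)=b\,s^{-\theta}K(bs,y(t)).$$
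*Then $\Phi$ is absolutely continuous and*
$$\Phi'=s^{-\theta}\Big(\|F\|^2-k_\theta^2\|y\|^2-\|F-bPy\|^2+2b\langle r,Py\rangle\Big). \tag{3.1}$$

**Proof.** We have $\Phi=bs^{-\theta}\langle Py,y\rangle$. The family $P$ is symmetric and of class $C^1$ in $\mathcal L(H)$ and in $\mathcal L(V)$, so the product rule in $W(0,t_1)$ applies. Using $s\,\partial_sP=P(1-P)$ and $P=bs\Lambda(1-P)$, we get
$$s^\theta\Phi'=b^2\theta\big((1-P)y,y\big)-b^2\big((1-P)^2y,y\big)+2b(F-y,Py)+2b\langle r,Py\rangle .$$
Since $b^2\theta=2b^2-2b$,
$$b^2\theta(1-P)-b^2(1-P)^2-2bP=-k_\theta^2-b^2P^2 .$$
Completing the square gives (3.1). □

**Proposition 3.2.** *Let $A\in\mathcal C$ and $0<\theta<\theta_*$. Let $y\in W(0,t_1)$ solve $y'+Ay=f+r$, with $f\in L^2(0,t_1;V^*)$ and $r\in L^2(0,t_1;H)$. For $\sigma>0$ and $s=t_1+\sigma-t$,*
$$\sigma^{-\theta}K(\sigma,y(t_1))+\int_0^{t_1}s^{-\theta}\|y\|^2dt\le C\Big(t_1^{-\theta}|y(0)|^2+\int_0^{t_1}s^{-\theta}\big(\|f\|_*^2+t_1|r|^2\big)dt\Big). \tag{3.2}$$
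*The constant depends only on $\omega$, $M$, $\theta$, and not on the spaces.*

**Proof.** Apply Lemma 3.1 with $F=y-\Lambda^{-1}Ay+\Lambda^{-1}f$. By (2.5), $\|F\|\le k\|y\|+\|f\|_*$. As $k<k_\theta$, there is $\varepsilon>0$ with
$$\|F\|^2-k_\theta^2\|y\|^2\le-\varepsilon\|y\|^2+C\|f\|_*^2 .$$
Since $0\le P\le1$, we also have $2bs^{-\theta}\langle r,Py\rangle\le\Phi/t_1+bt_1s^{-\theta}|r|^2$. Insert both bounds in (3.1), multiply by $e^{-t/t_1}$ and integrate. To finish, note that $\Phi(0)\le2t_1^{-\theta}|y(0)|^2$ and $\Phi(t_1)\ge\sigma^{-\theta}K(\sigma,y(t_1))$. □

The next lemma shows that an irregular final state also limits the regularity in time.

**Lemma 3.3.** *Let $y$ solve (2.3) with $A\in\mathcal C$ and $f\in L^\infty(0,T;V^*)$. If $|y(t)-y(T)|\le C(T-t)^\alpha$ with $0<\alpha<1/2$, then $[y(T)]_{2\alpha}<\infty$.*

**Proof.** Let $I(\sigma)=\int_{T-\sigma}^T\|y\|^2dt$, and let $h_\sigma$ be the mean of $y$ on $[T-\sigma,T]$. Then $\sigma\|h_\sigma\|^2\le I(\sigma)$, and $|y-h_\sigma|\le C\sigma^\alpha$ on that interval. For $0<\rho<1$, inequality (2.4) on $[T-\rho\sigma,T]$ gives
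$$I(\rho\sigma)\le C\sigma^{2\alpha}+C\rho I(\sigma),$$
with $C$ independent of $\rho$. Fix $\rho$ with $C\rho\le\rho^{2\alpha}/2$. Iteration gives $I(\sigma)\le C'\sigma^{2\alpha}$. Now take $h=h_\sigma$ in the definition of $K(\sigma,y(T))$. □

## 4. The space of final states

### 4.1. The regularity theorem

**Theorem 4.1.** *Let $A\in\mathcal C$, $y_0\in H$ and $f\in L^p(0,T;V^*)$ with $2<p\le\infty$. Suppose that*
$$0<\theta\le\theta_*,\qquad\theta<1-2/p .$$
*Then the solution of (2.3) satisfies, for $0<\sigma\le t_1\le T$,*
$$K(\sigma,y(t_1))+|y(t_1)-y(t_1-\sigma)|^2\le C\Big(\frac\sigma{t_1}\Big)^\theta\Big(|y_0|^2+t_1^{1-2/p}\|f\|^2_{L^p(0,T;V^*)}\Big), \tag{4.1}$$
*where $C$ depends only on $\omega$, $M$, $\theta$, $p$. Thus, locally on $]0,T]$, $y$ is bounded in $(H,V)_{\theta,\infty}$ and $\theta/2$-Hölder continuous in $H$. It is continuous in $H_{\theta'}$ for $\theta'<\theta$. If $y_0=0$, these properties hold on $[0,T]$.*

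**Proof.** Denote the last factor of (4.1) by $D_0$. By (2.4), $|y|^2\le CD_0$ on $[0,t_1]$. With $s=t_1+\sigma-t$, Hölder's inequality gives
$$\int_0^{t_1}s^{-\eta}\|f\|_*^2\,dt\le Ct_1^{-\eta}D_0,\qquad 0<\eta<1-2/p. \tag{4.2}$$
For $\theta<\theta_*$, the bound on $K$ follows from (3.2) and (4.2).

For $\theta=\theta_*$, choose $0<\eta_0<\theta_*<\eta_1<1-2/p$ with $\eta_0+\eta_1=2\theta_*$. Identity (3.1) gives
$$\Phi'\le s^{-\theta_*}\big(2\|y\|\,\|f\|_*+\|f\|_*^2\big).$$
Moreover, by (3.2) and (4.2),
$$\int_0^{t_1}s^{-\theta_*}\|y\|\,\|f\|_*\,dt\le\Big(\int_0^{t_1}s^{-\eta_0}\|y\|^2dt\Big)^{1/2}\Big(\int_0^{t_1}s^{-\eta_1}\|f\|_*^2dt\Big)^{1/2}\le Ct_1^{-\theta_*}D_0 .$$
Integrating $\Phi'$ proves the bound on $K$ in this case too.

The bound on the increment is immediate for $\sigma>t_1/2$. Otherwise, apply (2.4) on $[t_1-\sigma,t_1]$, with $h$ the minimizer in $K(\sigma,y(t_1-\sigma))$. We obtain
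$$|y(t_1)-y(t_1-\sigma)|^2\le CK(\sigma,y(t_1-\sigma))+C\sigma^{1-2/p}\|f\|_{L^p}^2,$$
and (4.1) follows. For $\sigma>t_1$ we have $K(\sigma,y(t_1))\le CD_0$. The remaining assertions result from (2.1) and $y\in C([0,T];H)$. □

### 4.2. Optimality for abstract operators

We first recognize the pairs $(z,w)$ for which $w=az$ with $a$ admissible. On any Hilbert space consider the quadratic forms
$$Q(z,w)=(w-\omega z,Mz-w)\qquad\text{if }\mathcal C=\mathcal S,$$
$$Q(z,w)=M^2|z|^2-|w|^2\quad\text{and}\quad Q(z,w)=(w-\omega z,z)\qquad\text{if }\mathcal C=\mathcal A .$$
Each is concave in $w$, and $Q(z,\beta z)\ge q_0|z|^2$ with $q_0=q_0(\omega,M)>0$. Define the defect
$$D(z,w)=\max_Q\,\max\{0,-Q(z,w)\}.$$

**Lemma 4.2.** *There is an admissible operator $a(z,w)$, Borel in $(z,w)$, such that*
$$|a(z,w)z-w|\le C\frac{D}{|z|+\sqrt D},\qquad D=D(z,w),$$
*where $0/0=0$ and $C=C(\omega,M)$.*

**Proof.** Suppose first that $D=0$. If $z=0$, then $w=0$ and we take $\beta I$. Let $z\ne0$.

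For $\mathcal S$ we have $\rho:=|w-\beta z|/|z|\le(M-\omega)/2$. Take $\beta I+\rho\Sigma$, where $\Sigma$ is the reflection, or the identity, such that $\rho\Sigma z=w-\beta z$.

For $\mathcal A$, on the span of $z$ and $w$ take $|w|/|z|$ times the rotation carrying the direction of $z$ to that of $w$. On the orthogonal complement take $\beta I$. On the span, the symmetric part is $(w,z)|z|^{-2}I\ge\omega I$, and the norm is at most $M$.

If $D>0$, put $\lambda=D/(D+q_0|z|^2)$ and $\tilde w=(1-\lambda)w+\lambda\beta z$. By concavity $D(z,\tilde w)=0$, and we take $a(z,\tilde w)$. Since $|w|\le C(|z|+\sqrt D)$, the difference $|w-\tilde w|=\lambda|w-\beta z|$ has the required size. □

The square in (3.1) vanishes along the profile
$$\psi_\theta(\sigma)=(1+b\sigma)e^{-\kappa_\theta\sigma}.$$

**Lemma 4.3.** *Let $0<\theta<1$, and let $v\in H$ satisfy*
$$n(R):=\|\mathbf 1_{[0,R]}(\Lambda)v\|^2=c_0R^{1-\theta}+O(R^{(1-\theta)/2}),\qquad R>0, \tag{4.3}$$
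*with $c_0>0$. Put $z=\psi_\theta(s\Lambda)v$ and $w=\psi_\theta'(s\Lambda)v$. Then, for some $c_1>0$ and all $s>0$,*
$$\big(\|z\|^2,\ (z,w),\ \|w\|^2\big)=c_1s^{\theta-1}\big(1,\ \kappa_\theta^2,\ \kappa_\theta^2\big)+O(s^{(\theta-1)/2}).$$

**Proof.** Write $\psi=\psi_\theta$, and let $G$ be $\psi^2$, $\psi\psi'$ or $\psi'^2$. Integration by parts and (4.3) give
$$\int G(s\lambda)\,dn(\lambda)=c_0(1-\theta)s^{\theta-1}\int_0^\infty G(\sigma)\sigma^{-\theta}d\sigma+O(s^{(\theta-1)/2}).$$
We have $\psi'=(1-\kappa_\theta b\sigma)e^{-\kappa_\theta\sigma}$. For the probability measure proportional to $\sigma^{-\theta}e^{-2\kappa_\theta\sigma}d\sigma$, the means of $b\sigma$ and $b^2\sigma^2$ are $(1-\kappa_\theta)/(2\kappa_\theta)$ and $(1-\kappa_\theta)/(2\kappa_\theta^2)$. The three integrals are therefore proportional to $b/(2\kappa_\theta^2)$, $b/2$ and $b/2$. □

We need the following assumption on the pair $(V,H)$.

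**(G)** There is $L>0$ such that the spectrum of $\Lambda$ meets $]L^2i^2,L^2(i+1)^2[$ for all large integers $i$.

It holds for $H=L^2(\Omega)$ and $V=H^1(\Omega)$ or $H^1_0(\Omega)$, on any nonempty open set. Indeed, the functions $\chi(x)\cos(\xi x_1)$ with $\chi\in C_c^\infty(\Omega)$ show that $1+\xi^2$ is within $O(\xi)$ of the spectrum.

**Theorem 4.4.** *Assume (G). There exist $A\in\mathcal C$ and $f\in L^\infty(0,T;V^*)$ such that the solution of (2.3) with $y_0=0$ satisfies $y(T)\notin H_{\theta_*}$. This solution is not Hölder continuous in $H$ at $T$ with any exponent greater than $\theta_*/2$.*

**Proof.** Let $\theta=\theta_*$. For large $i$, choose $e_i$ in the spectral subspace of the $i$-th interval in (G), with
$$\|e_i\|^2=(L(i+1))^{2-2\theta}-(Li)^{2-2\theta}.$$
Then $v=\sum e_i$ belongs to $H$, and $n(R)=R^{1-\theta}+O(1+R^{1/2-\theta})$ for $R\ge1$. So (4.3) holds, and $|v|_\theta^2=\int\lambda^{\theta-1}dn(\lambda)=\infty$.

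Take $z,w$ from Lemma 4.3 with $s=T-t$. Then $z\in W(0,T)$, $z'=-\Lambda w$ and $z(T)=v$. Since $\kappa_\theta=\kappa$, the leading term of each $Q(z,w)$ vanishes. Hence $D(z,w)=O(s^{(\theta-1)/2})$, while $\|z\|\ge cs^{(\theta-1)/2}$ for small $s$. Lemma 4.2, applied in $V$, shows that $a(z,w)z-w$ is bounded in $V$.

With $A(t)=\Lambda a(z(t),w(t))$ we thus have $A\in\mathcal C$ and $z'+Az\in L^\infty(0,T;V^*)$. The function $y=(t/T)z$ is the required solution. The last assertion follows from Lemma 3.3 and (2.1). □

### 4.3. Optimality for differential operators

The operators just constructed are nonlocal. We now consider
$$\partial_ty=\operatorname{div}(a(t,x)\nabla y), \tag{4.4}$$
where $a$ is a measurable field of real admissible $N\times N$ matrices. With $\mathbb T=\mathbb R/2\pi\mathbb Z$, we treat two cases:

(a) $y$ is real valued and $x\in\mathbb T^N$;

(b) $y$ takes values in $\mathbb R^N$ and $x\in\mathbb T$.

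The spaces $H$ and $V$ consist of the functions of mean zero in $L^2$ and $H^1$, with $\|v\|=\|\nabla v\|_{L^2}$. Thus $\Lambda=-\Delta$ and $|v|_2=\|D^2v\|_{L^2}$.

We superpose many small copies of the profile $\psi_\theta$, so that the conditions $Q\ge0$ nearly hold at most points. The resulting error is controlled by Proposition 3.2, whose exponent is almost the same as that of the profile.

**Lemma 4.5.** *Let $\theta_*<\theta<1$ and $\varepsilon>0$. In each of the cases (a), (b), there exist $N$, $S\ge2$ and $G\ge2S^{1-\theta}$ with the following property. If $0\ne v\in H_2$, $L\ge1$ and $|v|_2\le L\|v\|$, then there is an admissible field $a$, on a time interval of length at most $\varepsilon L^{-2}$, for which (4.4) carries $v$ to a state $v^+$ with*
$$\|v^+\|\ge G\|v\|,\qquad|v^+|_2\le SL\|v^+\| .$$

**Proof.** We treat case (a) first. Choose $0<\theta_0<\theta_*<\theta_1<1$ such that
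$$1-\theta_1>(1-\theta)\big(1+2(\theta_1-\theta_0)\big). \tag{4.5}$$
Below, $c$ and $C$ depend only on $\omega,M,\theta_0,\theta_1$.

*Step 1: the amplitudes.* Put $\kappa_1=\kappa_{\theta_1}>\kappa$. Take $\gamma=1$ for $\mathcal S$, and $\gamma\in\,]\kappa^2/\kappa_1^2,\kappa/\kappa_1[$ for $\mathcal A$. For $j\ge1$ and $0\le t<1$ let
$$z_j(t)=t\,j^{1/2-\theta_1}\psi_{\theta_1}\big(\gamma(1-t)j^2\big),\qquad w_j=-z_j'/j^2 .$$
We use Lemma 4.3 for the eigenvalues $j^2$. Differentiating the factor $t$ adds to $(w_j)$ only a term bounded in $\ell^2$. Hence, as $t\to1$, $\sum z_j^2$ is of order $(1-t)^{\theta_1-1}$, and
$$\frac{\sum z_jw_j}{\sum z_j^2}\to\gamma\kappa_1^2,\qquad\frac{\sum w_j^2}{\sum z_j^2}\to\gamma^2\kappa_1^2 .$$
By the choice of $\gamma$, each $\sum_jQ(z_j,w_j)$ is positive near $t=1$. It is therefore bounded below on $[0,1[$.

Let $R\ge4$. Keep these functions on $[0,1-2/R]$, and continue $z_j$ on $[1-2/R,1]$ by
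$$z_j'=-\beta j^2z_j,\qquad w_j=\beta z_j .$$
From now on retain only the indices $j\le J$, where $J\ge\sqrt R$ is so large that the discarded part of $\sum(z_j^2+w_j^2)$ is at most $1$. With $s=1+1/R-t$, and constants independent of $R$, we have
$$\sum(z_j^2+w_j^2)\le Cs^{\theta_1-1},\qquad\sum Q(z_j,w_j)\ge-C_1\qquad\text{on }[0,1], \tag{4.6}$$
$$\sum z_j^2\ge cR^{1-\theta_1}\qquad\text{on }[1-2/R,1]. \tag{4.7}$$
Here $C_1>0$, and (4.7) follows by summing over $j\le\sqrt R$.

*Step 2: an approximate solution.* Let $0<\delta<1$ and an integer $m$ be parameters. Put $N=mJ$, and label the coordinates $x_{jl}$, with $j\le J$ and $l\le m$. Let $\nu=\lceil L/\delta\rceil$. We measure time in units of $\nu^{-2}$, so that (4.4) reads $\nu^2\partial_ty=\operatorname{div}(a\nabla y)$, $0\le t\le1$.

Given phases $\varphi_{jl}$, put $\xi_{jl}=\nu jx_{jl}+\varphi_{jl}$. Define a function $W$ and a vector field $X$ by
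$$W=\sqrt{\frac2m}\sum_{j,l}\frac{z_j(t)}{\nu j}\sin\xi_{jl},\qquad X_{jl}=\sqrt{\frac2m}\,w_j(t)\cos\xi_{jl}.$$
Then $\nu^2\partial_tW=\operatorname{div}X$ and $W(0)=0$. Let $g=(q_0/C_1)^{1/2}|\nabla v|$, so that $g\in H^1$ and $\|\nabla g\|_{L^2}\le CL\|v\|$. Put
$$Y=v+gW,\qquad Z=\nabla v+g\nabla W,\qquad\Xi=\beta\nabla v+gX .$$
Take $a=a(Z,\Xi)$ from Lemma 4.2 for $t<1-2/R$. Afterwards $\Xi=\beta Z$, and we take $a=\beta I$. The field $e=\Xi-aZ$ satisfies $|e|^2\le CD(Z,\Xi)$, and
$$\nu^2\partial_tY-\operatorname{div}(a\nabla Y)=\operatorname{div}(e-aW\nabla g)-\beta\Delta v-\nabla g\cdot X .$$

Let $y$ be the exact solution with $y(0)=v$. Apply (3.2), with exponent $\theta_0$, to $Y-y$ minus its spatial mean. The divergence term plays the role of $f$, and the last two terms that of $r$. Since $\nabla Y=Z+W\nabla g$, we obtain
$$\int_0^1s^{-\theta_0}\|\nabla y-Z\|_{L^2}^2\,dt\le C\mathcal E, \tag{4.8}$$
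where
$$\mathcal E=\int_0^1s^{-\theta_0}\int\Big(D(Z,\Xi)+|W\nabla g|^2+\nu^{-2}|\Delta v|^2+\nu^{-2}|\nabla g\cdot X|^2\Big)dx\,dt .$$

*Step 3: averaging over the phases.* Let $\mathbb E$ denote the mean over independent uniform phases. At each $(t,x)$,
$$\mathbb EW^2\le\nu^{-2}\sum z_j^2,\qquad\mathbb E|X|^2=\sum w_j^2 .$$
By (4.6), the last three terms in $\mathcal E$ have a spatial integral of mean at most $C\delta^2s^{\theta_1-1}\|v\|^2$.

For the first term, put $\vartheta_j=m^{-1}\sum_l\cos2\xi_{jl}$. Then
$$Q(Z,\Xi)=Q(\nabla v,\beta\nabla v)+g^2\sum_jQ(z_j,w_j)(1+\vartheta_j)+g\,\nabla v\cdot(c'\nabla W+c''X),$$
where $c',c''$ depend only on $Q$. By (4.6) and the choice of $g$,
$$Q(\nabla v,\beta\nabla v)+g^2\sum_jQ(z_j,w_j)\ge0 .$$
Independence gives $\mathbb E|\vartheta_j|\le m^{-1/2}$ and
$$\mathbb E\big[(\nabla v\cdot\nabla W)^2+(\nabla v\cdot X)^2\big]\le\frac{|\nabla v|^2}m\sum(z_j^2+w_j^2).$$
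Hence $\mathbb ED(Z,\Xi)\le Cm^{-1/2}s^{\theta_1-1}|\nabla v|^2$. Since $\theta_1>\theta_0$, integration in time yields
$$\mathbb E\,\mathcal E\le C(\delta^2+m^{-1/2})\|v\|^2. \tag{4.9}$$

*Step 4: the new state.* Let $I=[1-1/(2R),1]$. By (4.8), for every choice of phases,
$$\frac1{|I|}\int_I\|y\|^2dt\ge\frac1{2|I|}\int_I\|Z\|^2_{L^2}\,dt-CR^{1-\theta_0}\mathcal E .$$
By (4.7), $\mathbb E\|Z\|_{L^2}^2\ge cR^{1-\theta_1}\|v\|^2$ on $I$. Take $\delta^2=c_2R^{\theta_0-\theta_1}$ with $c_2$ a small constant, and take $m\ge\delta^{-4}$. In view of (4.9), there are phases and a time $t^+\in I$ such that $v^+=y(t^+)$ satisfies
$$\|v^+\|^2\ge cR^{1-\theta_1}\|v\|^2. \tag{4.10}$$

Next apply (3.2) to $y-v$, whose right member is $\operatorname{div}(a\nabla v)$. This gives $\int_0^1s^{-\theta_0}\|y\|^2dt\le C\|v\|^2$. So there is $t^-\in[1-2/R,1-1/R]$ with
$$\|y(t^-)\|^2\le CR^{1-\theta_0}\|v\|^2 .$$
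Between $t^-$ and $t^+$ we have $a=\beta I$, and the original time elapsed is at least $(2R\nu^2)^{-1}$. The smoothing of the heat equation, (4.10) and $\nu\le2L/\delta$ give
$$|v^+|_2^2\le CR\nu^2\|y(t^-)\|^2\le CR^{1+2(\theta_1-\theta_0)}L^2\|v^+\|^2 .$$

We may thus take $G^2=cR^{1-\theta_1}$ and $S^2=CR^{1+2(\theta_1-\theta_0)}$. The original duration is at most $\delta^2L^{-2}$. By (4.5), all the requirements hold for $R$ large. The parameters $R$, $\delta$, $m$, $J$, and hence $N$, do not depend on $v$ or $L$.

In case (b), replace every $x_{jl}$ by the single variable $x$, and let the $(j,l)$ term of the sum defining $W$ be the $(j,l)$ component of $W$. Then $\nabla$ and $\operatorname{div}$ become $\partial_x$, and $\nabla g\cdot X$ becomes $g_xX$. All the identities and estimates are unchanged. □

**Theorem 4.6.** *Let $\theta_*<\theta<1$. In each of the cases (a), (b), there exist $N$, $T>0$, an admissible field $a$ and a solution of (4.4) with smooth initial state such that $y(T)\notin H^\theta$. This solution is not Hölder continuous in $L^2$ at $T$ with any exponent greater than $\theta/2$. When $\mathcal C=\mathcal S$, the matrices $a(t,x)$ are real symmetric with eigenvalues in $[\omega,M]$.*

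**Proof.** Let $v_0$ be the sine of one coordinate, placed in one component in case (b). Apply Lemma 4.5 repeatedly, with $L_i=S^i$, on consecutive intervals $[t_i,t_{i+1}]$. Let $T=\lim t_i$, and let $y$ be the solution on $[0,T]$ for the resulting field. The states $v_i=y(t_i)$ satisfy
$$\|v_i\|\ge G^i\|v_0\|,\qquad|v_i|_2\le L_i\|v_i\|,\qquad T-t_i\le2\varepsilon L_i^{-2}.$$

Put $\Pi_i=\mathbf 1_{[0,4L_i^2]}(\Lambda)$. The second inequality gives $\|\Pi_iv_i\|\ge\|v_i\|/2$. By (2.4) with $h=v_i$,
$$\int_{t_i}^T\|y\|^2dt\le C(T-t_i)\|v_i\|^2,$$
with $C=C(\omega,M)$. The equation then gives $\|y(T)-v_i\|_*\le C(T-t_i)\|v_i\|$. Therefore
$$\|\Pi_i(y(T)-v_i)\|\le4L_i^2\|y(T)-v_i\|_*\le C\varepsilon\|v_i\| .$$
Choose $\varepsilon$ at the outset so that $C\varepsilon\le1/4$. Then, for every $i$,
$$|\Pi_iy(T)|_\theta\ge(2L_i)^{\theta-1}\|\Pi_iy(T)\|\ge\tfrac18\big(GS^{\theta-1}\big)^i\|v_0\|\ge2^{i-3}\|v_0\| .$$
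Hence $y(T)\notin H^\theta$. Lemma 3.3 and (2.1) give the assertion on Hölder continuity. □

## 5. Applications

### 5.1. Final boundary observation

The inequality $\theta_*>1/2$ is equivalent to $\kappa>1/3$. This means $M/\omega<3$ for $\mathcal A$, and $M/\omega<17+12\sqrt2$ for $\mathcal S$.

**Theorem 5.1.**

(i) *Let $\kappa>1/3$, and take the spaces of Section 2.3. Suppose that $A(t)+\alpha$ belongs to $\mathcal C$ for some $\alpha\in\mathbb R$, and let $p>4$. For $y_0\in H$ and $f\in L^p(0,T;V^*)$, the boundary values of the solution of (2.3) belong to $C(]0,T];L^2(\Gamma;\mathbb R^N))$ and depend continuously on $(y_0,f)$. This applies to (2.6) with $u\in L^p(0,T;L^2(\Gamma;\mathbb R^N))$.*

(ii) *Let $\kappa\le1/3$, $V=H^1(0,\pi)$ and $H=L^2(0,\pi)$. There exist $A\in\mathcal C$, not required to be a differential operator, and $f\in L^\infty(0,T;V^*)$, such that the solution with $y_0=0$ satisfies $y(t,0)\to+\infty$ as $t\to T$.*

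**Proof.** For (i), use Theorem 4.1 with $1/2<\theta'<\theta<\min(\theta_*,1-2/p)$, and take the trace.

For (ii), the function $v=\sum_{j\ge1}j^{-1/2-\theta_*}\cos jx$ satisfies (4.3) with $\theta=\theta_*$. The proof of Theorem 4.4 applies to it, and gives a solution with
$$y(t,0)=\frac tT\sum_{j\ge1}j^{-1/2-\theta_*}\,\psi_{\theta_*}\big((T-t)(1+j^2)\big).$$
The terms are positive, $\psi_{\theta_*}(0)=1$ and $\theta_*\le1/2$. Fatou's lemma concludes the proof. □

### 5.2. The control problem with phase constraints

Suppose that $A(t)+\alpha$ belongs to $\mathcal C$ for some $\alpha$. Let $2<p<\infty$ and $0<\theta<\min(\theta_*,1-2/p)$, and put $E=C([0,T];H_\theta)$. By Theorem 4.1, the solution operator $\mathcal R$ of (2.3) with $y_0=0$ is continuous from $L^p(0,T;V^*)$ to $E$.

Let $U$ be a Banach space, and let $B(t)\in\mathcal L(U,V^*)$ be bounded and strongly measurable. Fix $y_0\in V$ and $f\in L^p(0,T;V^*)$. The state associated to $u\in L^p(0,T;U)$ is
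$$y_u=y_0+\mathcal R(Bu+f-Ay_0)\in E .$$
We consider the problem
$$\inf\big\{\,l(y_u(T))+j(u):\ u\in\mathcal U,\ y_u\in\mathcal K\,\big\}. \tag{P}$$
Here $\mathcal U\subset L^p(0,T;U)$ is convex, $j:\mathcal U\to\mathbb R$ is convex, and $l:H_\theta\to\mathbb R$ is convex and continuous. The phase constraint $\mathcal K\subset E$ is closed and convex. We use the duality method of [3].

**Theorem 5.2.** *Assume that $y_{\hat u}\in\operatorname{int}\mathcal K$ for some $\hat u\in\mathcal U$. A feasible control $\bar u$, with state $\bar y$, is optimal for (P) if and only if there exist $\xi\in\partial l(\bar y(T))$, a normal $\mu\in E^*$ to $\mathcal K$ at $\bar y$, and a function $\bar q\in L^{p/(p-1)}(0,T;V)$ such that*
$$\int_0^T\langle g,\bar q\rangle\,dt=\langle\xi,(\mathcal Rg)(T)\rangle+\langle\mu,\mathcal Rg\rangle\qquad\text{for all }g\in L^p(0,T;V^*), \tag{5.1}$$
$$j(u)-j(\bar u)+\int_0^T\langle B(t)(u-\bar u),\bar q\rangle\,dt\ge0\qquad\text{for all }u\in\mathcal U. \tag{5.2}$$

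**Proof.** Let $\bar u$ be optimal. Put $\Psi(y)=l(y(T))+i_{\mathcal K}(y)$, where $i_{\mathcal K}$ is the indicator function. The marginal function
$$e\mapsto\inf_{u\in\mathcal U}\big(j(u)+\Psi(y_u+e)\big)$$
is convex on $E$, finite at $0$ and bounded above near $0$. It therefore has a subgradient $\zeta$ at $0$, so that
$$j(u)+\Psi(y_u+e)\ge j(\bar u)+\Psi(\bar y)+\langle\zeta,e\rangle\qquad\text{for all }u\in\mathcal U,\ e\in E.$$
Taking $u=\bar u$ gives $\zeta\in\partial\Psi(\bar y)$. Since $l$ is continuous, the sum rule decomposes $\zeta$ into $\xi$ and $\mu$. The element $\bar q=\mathcal R^*\zeta$ lies in $L^{p/(p-1)}(0,T;V)$ and satisfies (5.1). Taking $e=\bar y-y_u$ gives (5.2).

Conversely, for feasible $u$, put $g=B(u-\bar u)$ in (5.1). Then (5.2), the subgradient inequality for $l$ and the normality of $\mu$ show that the cost of $u$ is at least that of $\bar u$. □

Equation (5.1) is the transposed form of the adjoint equation. Its solution is a $V$-valued function, although the final datum $\xi$ need not belong to $H$.

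**Example 5.3.** Consider (2.6) with $\kappa>1/3$ and $y_0\in H^1(\Omega;\mathbb R^N)$. Choose $4<p<\infty$ and $1/2<\theta<\min(\theta_*,1-2/p)$. Let $\Gamma_1\subset\Gamma$ be measurable, and let $z_d\in L^2(\Gamma_1;\mathbb R^N)$. For a convex set $\mathcal U$ of controls in $L^\infty(0,T;L^2(\Gamma;\mathbb R^N))$, take the cost
$$\int_{\Gamma_1}|y(T)-z_d|^2\,d\Gamma+\|u\|_\infty^2 .$$
We may impose the phase constraint $\|y(t)\|_{L^2(\Gamma)}\le\rho$ for all $t\in[0,T]$. If some control of $\mathcal U$ satisfies it strictly, Theorem 5.2 applies, with
$$\langle\xi,h\rangle=2\int_{\Gamma_1}(\bar y(T)-z_d)\cdot h\,d\Gamma .$$
This gives the optimality system for the final boundary cost of [3, Example 5.6], for systems whose coefficients are only measurable in time and space.
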